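\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\problemdef}[3]{%
\begin{center}\begin{minipage}{0.95\linewidth}
\textsc{#1}\par\vspace{2pt}
\begin{tabular}{p{0.14\linewidth}p{0.78\linewidth}}
\textbf{Input:} & #2\\
\textbf{Question:} & #3
\end{tabular}\end{minipage}\end{center}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\title{A Short Proof of the Hardness of Training a Single ReLU\\ Parameterized by Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Froese, Hertrich, and Niedermeier proved that fitting one rectified linear unit (ReLU) to $n$ points in $\R^d$ under $\ell^p$-loss, $0\le p<\infty$, is NP-hard, is W[1]-hard for the parameter~$d$, and admits no $\rho(d)\cdot n^{o(d)}$-time algorithm under the Exponential Time Hypothesis. We give a simpler proof. It reduces directly from \textsc{Clique}, outputs the same instance for every~$p$, and replaces the error estimates of the original by one observation about the centroid of a triangle. A variant of the reduction recovers their hardness result for sparse data with binary labels. It also gives W[1]-hardness with three non-zero entries per point, which they left open.
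\end{abstract}

\section{Introduction}

A single ReLU can be trained by trying all ways in which a hyperplane splits the data. For $n$ points in dimension~$d$, there are $n^{O(d)}$ such splits. The main theorem of Froese, Hertrich, and Niedermeier~\cite{FHN22} says that, under standard assumptions, the dimension cannot be removed from the exponent. Our aim is to prove this theorem with as little machinery as possible. We begin by fixing the problem.

Let $[t]_+\coloneqq\max(0,t)$. A \emph{ReLU} is a function $f(\x)=a[g(\x)]_+$, where $a\in\{-1,1\}$ and $g\colon\R^d\to\R$ is affine. Each loss function $\ell\colon\R\times\R\to\R_{\ge0}$ defines a training problem.

\problemdef{$1$-ReLU($\ell$)}
{Data points $(\x_1,y_1),\dots,(\x_n,y_n)\in\Q^d\times\Q$ and a target $\gamma\in\Q$.}
{Is there a ReLU $f$ with $\sum_{i=1}^n\ell(f(\x_i),y_i)\le\gamma$?}

Numbers are encoded in binary and, as in~\cite{FHN22}, data points may repeat. We call $\abs{f(\x)-y}$ the \emph{error} at the point $(\x,y)$. For a fixed $p>0$, the $\ell^p$-loss is $\ell^p(\hat y,y)=\abs{\hat y-y}^p$. The $\ell^0$-loss is $0$ if $\hat y=y$ and $1$ otherwise.

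\paragraph*{Related Work.}
The enumeration algorithm is due to Arora et al.~\cite{ABMM18} for convex losses and was extended to concave losses in~\cite{FHN22}. NP-hardness for $p=2$ was shown by Dey, Wang, and Xie~\cite{DWX20} and by Manurangsi and Reichman~\cite{MR18} (see also~\cite{GKMR21}), without a bound on the dimension. Froese and Hertrich~\cite{FH23} proved W[1]-hardness in~$d$ for four ReLUs and $\gamma=0$. For one ReLU and $p=2$, Myrisiotis~\cite{Myr} derives lower bounds from hypotheses on affine degeneracy and $k$-SUM. He also proves W[P]-completeness in the parameter~$\gamma$ for binary data with three non-zero entries per point, and notes that this leaves the corresponding question for the parameter~$d$ open.

The simplest earlier proof of the full theorem that we know is the original one~\cite{FHN22}. It starts from \textsc{Multicolored Clique} and places the vertices of each color, with label~$1$, at rational points of a circle in a separate coordinate plane. The midpoint of any two incompatible vertices gets label~$0$. The difficulty is that two slightly positive predictions force only a slightly positive prediction at the midpoint, which costs almost nothing. The proof therefore introduces a threshold~$\delta$ and repeats each midpoint $M$~times. Both numbers are tuned to~$p$ and to the size of the graph, using Bernoulli's inequality and the cases $p=0$, $0<p\le1$, and $p>1$. A third quantity~$\varepsilon$ measures the spacing on the circle.

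\paragraph*{Our Contributions.}
We remove this difficulty by replacing the midpoint with the centroid of a triangle whose third corner has label~$4$. If each corner has error below~$1$, then the prediction at the centroid exceeds~$1$. Every conflict thus costs a full unit of loss, whatever $p$ is, and it suffices to count points. In addition, we put all vertices on the moment curve, which makes colors, circles, and~$\varepsilon$ unnecessary. Table~\ref{tab:compare} compares the two reductions.

Section~\ref{sec:main} contains the whole proof of the theorem. Section~\ref{sec:sparse} is not needed for it. There we recover the refinement to binary labels and four non-zero entries~\cite[Corollary~2]{FHN22} and settle the case of three non-zero entries, posed in~\cite[Section~5]{FHN22}.

\begin{table}[t]
\centering
\caption{The two reductions, for a graph with $N$ vertices and clique size $k$.}
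\label{tab:compare}
\smallskip
\begin{tabular}{lll}
\toprule
 & Froese et al.~\cite{FHN22} & Section~\ref{sec:main}\\
\midrule
Source problem & \textsc{Multicolored Clique} & \textsc{Clique}\\
Dimension & $2k$ & $2k+1$\\
Number of data points & $O(N^{p+3})$ & at most $N^2$\\
Quantities to be tuned & $\delta$, $M$, $\varepsilon$ & none\\
Instance depends on $p$ & yes & no\\
\bottomrule
\end{tabular}
\end{table}

Several ingredients are borrowed. From~\cite{FHN22} we keep the plan of using label~$1$ for vertices, label~$0$ for non-adjacent pairs, and the target $N-k$. Selecting $k$ points of the moment curve by a squared polynomial is the classical proof that cyclic polytopes are neighborly; see Gale~\cite{Gal63}. Manurangsi and Reichman~\cite{MR18} already use an auxiliary point with a comparatively large label to fix a constant. In Section~\ref{sec:sparse}, we control the bias by points with binary labels, as is also done in~\cite{Myr}, and we use the edge representation technique of Fellows et al.~\cite{FHRV09}.

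\paragraph*{Parameterized Complexity and the Exponential Time Hypothesis.}
We refer to Cygan et al.~\cite{Cyg15} for background. A polynomial-time reduction preserves W[1]-hardness if the new parameter is bounded by a computable function of the old one. The Exponential Time Hypothesis (ETH)~\cite{IP01} asserts that, for some $c>0$, no algorithm decides \textsc{3-SAT} on $m$ variables in $O(2^{cm})$ time.\footnote{Myrisiotis~\cite{Myr} mentions a reported refutation of the ETH, which we have not examined. Our reductions are unconditional. In particular, a $\rho(d)\cdot n^{o(d)}$-time training algorithm yields a $\rho'(k)\cdot N^{o(k)}$-time algorithm for \textsc{Clique}, whatever the status of the ETH.} The only outside results we use are the standard hardness results for \textsc{Clique} and, in Section~\ref{sec:sparse}, for its colored version. They are stated where they are needed.

\paragraph*{Notation.}
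We write $[N]\coloneqq\{1,\dots,N\}$. A \emph{non-edge} of a graph is a pair of distinct non-adjacent vertices.

\section{Hardness of Training a Single ReLU for All $\ell^p$-Losses at Once}\label{sec:main}

We now prove the theorem of Froese, Hertrich, and Niedermeier~\cite[Theorem~1]{FHN22}.

\begin{theorem}\label{thm:main}
Let $0\le p<\infty$. Then \textsc{$1$-ReLU($\ell^p$)} is NP-hard and W[1]-hard for the parameter~$d$. If the ETH holds, then there is no computable function~$\rho$ for which it can be solved in $\rho(d)\cdot n^{o(d)}$ time.
\end{theorem}

\begin{proof}
Our starting point is \textsc{Clique}.

\problemdef{Clique}
{A graph $G$ with vertex set $[N]$ and a number $k\in[N]$.}
{Are there $k$ pairwise adjacent vertices in $G$?}

This problem is NP-hard~\cite{Kar72}, is W[1]-hard for the parameter~$k$, and under the ETH has no $\rho(k)\cdot N^{o(k)}$-time algorithm for any computable~$\rho$~\cite[Chapters~13 and~14]{Cyg15}.

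For $v\in[N]$, let $\x_v\coloneqq(1,v,v^2,\dots,v^{2k})$. We set $\gamma\coloneqq N-k$ and create
\begin{itemize}
\item for each vertex $v$, the data point $(3\x_v,\,1)$;
\item for each non-edge $\{u,v\}$, the two data points $(\x_u+\x_v,\,0)$ and $(\zero,\,4)$.
\end{itemize}
The coordinates are integers with $O(k\log N)$ bits, so this takes polynomial time. Since $d=2k+1$ and $n\le N^2$, all three claims follow once we show that $G$ has a $k$-clique if and only if some ReLU has loss at most $N-k$.

First, let $C$ be a $k$-clique, and let $\q\in\R^{2k+1}$ be the coefficient vector of the polynomial $1+2\prod_{c\in C}(t-c)^2$. Its value at the integer $t=v$ is $\langle\q,\x_v\rangle$, so
\begin{equation}\label{eq:select}
\langle\q,\x_v\rangle=1\quad\text{for }v\in C,
\qquad
\langle\q,\x_v\rangle\ge3\quad\text{for }v\notin C.
\end{equation}
Take $f(\x)\coloneqq[4-\langle\q,\x\rangle]_+$. Then $f(\zero)=4$. Every non-edge $\{u,v\}$ has an endpoint outside~$C$, so $f(\x_u+\x_v)=0$. Finally, $f(3\x_v)$ is $1$ for $v\in C$ and $0$ for the other $N-k$ vertices. The loss is therefore $N-k$.

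Conversely, let $f=a[g]_+$ have loss at most $N-k$. Call a data point \emph{bad} if its error is at least~$1$. Each bad point contributes at least~$1$ to the loss. For each bad point, delete from $G$ the vertex, or one endpoint of the non-edge, for which it was created. At least $k$ vertices remain. Suppose that two of them form a non-edge $\{u,v\}$. Then none of the four points created for $u$, $v$, and $\{u,v\}$ is bad. In particular, $f(3\x_u)>0$, $f(3\x_v)>0$, and $f(\zero)>3$. Hence $a=1$, and $g$ equals $f$ at these three points. As $g$ is affine,
\begin{equation}\label{eq:centroid}
g(\x_u+\x_v)=\frac{g(3\x_u)+g(3\x_v)+g(\zero)}{3}.
\end{equation}
The right-hand side exceeds~$1$, so $(\x_u+\x_v,0)$ is bad, a contradiction. Thus the remaining vertices form a clique.
\end{proof}

Apart from nonnegativity, the proof uses just three properties of the loss.

\begin{corollary}\label{cor:loss}
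Theorem~\ref{thm:main} holds for every loss function $\ell$ such that $\ell(y,y)=0$ for all~$y$, $\ell(0,1)=1$, and $\ell(\hat y,y)\ge1$ whenever $\abs{\hat y-y}\ge1$.
\end{corollary}

This covers losses that ignore small errors, such as $[2\abs{\hat y-y}-1]_+$. No reduction with labels in $\{0,1\}$ can handle this example, because the constant function $1/2$ would have loss zero.

\section{Hardness for Sparse Data with Binary Labels}\label{sec:sparse}

Two substitutions make the data sparse and the labels binary. We replace the moment curve by sparse vectors that still allow~\eqref{eq:select}, and we simulate the point $(\zero,4)$ by two points with labels $1$ and~$0$. Part~(i) below is~\cite[Corollary~2]{FHN22}. Part~(ii) is, to our knowledge, new.

\begin{proposition}\label{prop:sparse}
Let $0\le p<\infty$ and restrict \textsc{$1$-ReLU($\ell^p$)} to labels in $\{0,1\}$.
\begin{enumerate}
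\item[(i)] All claims of Theorem~\ref{thm:main} hold if each input vector has at most four non-zero entries.
\item[(ii)] NP-hardness and W[1]-hardness for the parameter~$d$ hold if each input vector has at most three non-zero entries.
\end{enumerate}
\end{proposition}

\begin{proof}
We use \textsc{Multicolored Clique}, the version of \textsc{Clique} in which $G$ comes with a proper coloring $\chi\colon[N]\to[k]$, so that a $k$-clique has one vertex of each color. The three hardness results quoted for \textsc{Clique} also hold for this version~\cite[Chapters~13 and~14]{Cyg15}.

\medskip
(i) Name the unit vectors of $\R^{2k+1}$ as $\e_0,\e_1^+,\e_1^-,\dots,\e_k^+,\e_k^-$, and put
\[
\x_v^\pm\coloneqq8^{\pm v}\,\e^\pm_{\chi(v)},\qquad \x_v\coloneqq\x_v^++\x_v^-.
\]
As before, set $\gamma\coloneqq N-k$ and create $(3\x_v,1)$ for each vertex~$v$. For each non-edge $\{u,v\}$, create $\lceil3^p\rceil$ copies of each of the points
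\[
(\x_u+\x_v,\,0),\qquad(3\e_0,\,1),\qquad(4\e_0,\,0).
\]
This gives $O(N^2)$ points, each with at most four non-zero entries of $O(N)$ bits.

Given a $k$-clique $C$, let $\q\coloneqq\e_0+\frac12\sum_{c\in C}\bigl(8^{-c}\e^+_{\chi(c)}+8^{c}\e^-_{\chi(c)}\bigr)$. If $c\in C$ has the color of~$v$, then
\begin{equation}\label{eq:halves}
\langle\q,\x_v^\pm\rangle=\tfrac12\cdot8^{\pm(v-c)}.
\end{equation}
Hence~\eqref{eq:select} holds, even with $4$ in place of~$3$. The ReLU $f(\x)=[4-\langle\q,\x\rangle]_+$ also fits $(3\e_0,1)$ and $(4\e_0,0)$, so its loss is again $N-k$.

Conversely, let $f=a[g]_+$ have loss at most $N-k$. Delete each vertex whose point has error at least~$1$. Also delete one endpoint of each non-edge that has a point with error at least~$1/3$. Counting copies, each such vertex or non-edge contributes at least~$1$ to the loss, so at least $k$ vertices remain. Suppose that two of them form a non-edge $\{u,v\}$. Then $a=1$, the values $g(3\x_u)$ and $g(3\x_v)$ are positive, and
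\[
g(\zero)=4g(3\e_0)-3g(4\e_0)>4\cdot\tfrac23-3\cdot\tfrac13>1.
\]
Now~\eqref{eq:centroid} gives $g(\x_u+\x_v)>1/3$, so $u$ or $v$ was deleted, a contradiction.

\medskip
(ii) Let $H$ be an instance of \textsc{Multicolored Clique} with $h$ colors. Form a graph $G$ whose vertices are the vertices and edges of~$H$, numbered $1,\dots,N$. A vertex of $H$ keeps its color, and an edge of $H$ is colored by the set of colors of its endpoints. There are $k=h+\binom h2$ colors. The non-edges of $G$ are
\begin{enumerate}
\item[(a)] the pairs of equal color, and
\item[(b)] the pairs $\{u,v\}$ in which $u$ is an edge of $H$ with an endpoint~$s$, and $v\ne s$ is a vertex of $H$ with the color of~$s$.
\end{enumerate}
The $k$-cliques of $G$ are exactly the $h$-cliques of $H$ together with their edges.

Apply the construction from~(i) to~$G$. Only the vectors $\x_u+\x_v$ of type~(b) have more than two non-zero entries. For such a non-edge, let $\sigma\in\{+,-\}$ be the sign of $v-s$, and let $\e\coloneqq\e^{-\sigma}_{\chi(v)}$. Replace each copy of $(\x_u+\x_v,0)$ by the two points
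\[
(\x_u+\x_v^\sigma,\,0)\qquad\text{and}\qquad(8^{N+1}\e,\,0).
\]
Every vector now has at most three non-zero entries. The reduction takes polynomial time, and $d=2k+1$ depends only on~$h$.

Given a $k$-clique~$C$, the ReLU from~(i) fits both new points. Indeed, every entry of $\q$ is at least $8^{-N}/2$, so $\langle\q,8^{N+1}\e\rangle\ge4$. If $u\notin C$, then $\langle\q,\x_u\rangle\ge4$. If $u\in C$, then $s\in C$, and~\eqref{eq:halves} gives $\langle\q,\x_v^\sigma\rangle=8^{\abs{v-s}}/2\ge4$. All vectors are nonnegative, so $\langle\q,\x_u+\x_v^\sigma\rangle\ge4$ in both cases.

For the converse, delete vertices by the rule from~(i). At least $k$ vertices remain, and non-edges of type~(a) among them are excluded as before. For a remaining non-edge $\{u,v\}$ of type~(b), the same computation gives $a=1$, $g(\zero)>1$, and $g(\x_u+\x_v)>1/3$. Since $g(8^{N+1}\e)<1/3<g(\zero)$, the function $g$ decreases in direction~$\e$. As $\x_v-\x_v^\sigma$ is a positive multiple of~$\e$, we obtain $g(\x_u+\x_v^\sigma)>g(\x_u+\x_v)>1/3$. So $u$ or $v$ was deleted, a contradiction.
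\end{proof}

Our coordinates have polynomial bit length, whereas those in~\cite{FHN22} have $O(\log N)$ bits. Small numbers can be had in Theorem~\ref{thm:main} as well. Start from \textsc{Multicolored Clique}, give each color three coordinates, and let $\x_v$ be $(1,v,v^2)$ in the block of its color and zero elsewhere. For each $c\in C$, fill the corresponding block of $\q$ with the coefficients of $1+2(t-c)^2$. Then~\eqref{eq:select} holds, and the proof goes through with $d=3k$.

\section{Conclusion}

The hardness of training a single ReLU in small dimension follows from two elementary facts. A polynomial of degree $2k$ can single out any $k$ integers, and an affine function preserves centroids. We close with two questions about data with binary labels.
\begin{itemize}
\item In Proposition~\ref{prop:sparse}(ii), the dimension is quadratic in the clique size. Can it be made linear with three non-zero entries per point?
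\item Is \textsc{$1$-ReLU($\ell^p$)} still W[1]-hard for the parameter~$d$ with two non-zero entries per point?
\end{itemize}

\end{document}
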